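# Each level of nesting buys one logarithm: higher-order prophet inequalities for options pricing and optimal stopping

Claude

*Autonomous unpublished manuscript*

Chen and Goldberg showed that an optimal stopping problem with payouts in $[0,1]$ can be solved to a fixed additive error using a number of nested conditional expectations that does not grow with the horizon $T$. They suggested reading such results as higher-order prophet inequalities. For relative error, when maximizing an arbitrary non-negative payout, the best known construction uses about $\log^*T$ levels of nesting. We prove that this dependence on $T$ is necessary, and determine to first order what each level is worth.

Let $L$ be the $k$-fold iterated logarithm of $T$, where $k,L\ge1$. We construct two maximization problems which agree on every expectation built from the payouts with $k$ nested conditional expectations, yet whose values differ by a factor of at least $L-6\log L-3$. A factor of $L+1$ is always achievable. The lower bound extends to stopping rules of the same depth, and to simulation algorithms that nest their samples at most $k$ deep and use any finite budget. For $2^{-T}\le\epsilon\le\frac14$, the depth needed for relative error $\epsilon$ is $\log^*T+\Theta(\log\frac1\epsilon)$, up to an additive constant. For minimization, no finite factor can be guaranteed below the full depth $T-1$. All lower bounds concern depth of nesting rather than running time.

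*Key words:* optimal stopping, options pricing, nested conditional expectations, prophet inequalities, multiplicative dual, prediction process, lower bounds

## 1. Introduction

### 1.1. Overview of problem and literature

The price of a Bermudan option with $T$ exercise dates and non-negative discounted payouts $Z_1,\dots,Z_T$ is $\sup_\tau E[Z_\tau]$. Backward induction expresses it through $T-1$ nested conditional expectations. In a high-dimensional or path-dependent model each of these is estimated by a further layer of simulation, which makes depth of nesting a basic resource. The dual methods of Rogers (2002), Haugh and Kogan (2004) and Jamshidian (2007) give upper bounds at small depth. Chen and Glasserman (2007) showed how to iterate them so that they converge to the price.

Chen and Goldberg (2018) proved a trade-off between depth and accuracy that is free of the horizon. For payouts in $[0,1]$, the first $k$ terms of their expansion have additive error at most $\frac1{k+1}$. Their general guarantees on relative error depend on a ratio of moments, which can be arbitrarily large. Their lower bound applies only to their own expansion. They ask for lower bounds on the problem itself, and propose viewing truncated expansions as prophet inequalities of higher order.

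The classical inequality, of order zero, says that $E[\max_tZ_t]$ exceeds the price by a factor of at most $T$, and that this factor is sharp (see Hill and Kertz (1992)). AmaniHamedani et al. (2026) recently gave a multiplicative update of a dual martingale which turns a factor $R$ into $1+\log R$ at the cost of one more level. It reaches relative error $\epsilon$ after $O(\log^*T+\frac1\epsilon)$ levels, and $\log^*T$ consequently appears in the exponent of their running time.

A language for lower bounds comes from the prediction processes of Aldous (1981) and the adapted distributions of Hoover and Keisler (1984). Processes can agree to a given depth and differ at the next, and this can change the value of a stopping problem (see Bartl et al. (2021)). These results are qualitative. **To our knowledge, no earlier result rules out that a fixed number of levels determines the price of every Bermudan option to within a fixed factor.**

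### 1.2. Summary of state-of-the-art

Bounded depth suffices for fixed additive error with bounded payouts. For fixed relative error in general, the known depth grows like $\log^*T$. Our main contribution is a construction showing that this growth cannot be avoided, and that the recursion $R\mapsto1+\log R$ is asymptotically optimal at every depth, including its leading constant. We also reduce the further $O(\frac1\epsilon)$ levels in the upper bound to $\lceil\log_2\frac1\epsilon\rceil$.

## 2. Main Results

### 2.1. Additional notations

A *problem* with horizon $T$ consists of a process $Y_1,\dots,Y_T$ and non-negative integrable payouts $Z_t=g_t(Y_{[t]})$, where $Y_{[t]}=(Y_1,\dots,Y_t)$. State spaces are standard Borel. Let $\mathcal F_t=\sigma(Y_{[t]})$, with $\mathcal F_0$ trivial. Stopping times take values in $[1,T]$. Unlike Chen and Goldberg, we take maximization as the default:
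$$\mathrm{OPT}\triangleq\sup_\tau E[Z_\tau],\qquad \mathrm{OPT}_{\min}\triangleq\inf_\tau E[Z_\tau].$$
Set $Z_0=0$, and let $V_0,\dots,V_T$ be the smallest supermartingale dominating $Z$. Thus $V_0=\mathrm{OPT}$.

Logarithms are natural unless a base is shown. We write $\log^{(k)}$ for the $k$-fold iterate, and $\log^*T$ for the least $k$ with $\log^{(k)}T\le1$. The indicator of an event $A$ is $I(A)$.

Define the iterated prediction processes by
$$\Pi^0\triangleq(Z_1,\dots,Z_T),\qquad \Pi^{j+1}\triangleq(\Pi^{j+1}_t)_{t\in[0,T]},\qquad \Pi^{j+1}_t\triangleq\mathrm{Law}(\Pi^j\mid\mathcal F_t).$$
Since $\Pi_T^{j+1}$ is the point mass at $\Pi^j$, each of these determines its predecessors. If $X\ge0$ is a measurable function of $\Pi^j$, then $E[X|\mathcal F_t]$ is a measurable function of $\Pi^{j+1}_t$. Hence any expression formed from the payouts by measurable operations and conditional expectations nested at most $k$ deep is a function of $\Pi^k$.

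A quantity has *depth $k$* if it is determined by the law of $\Pi^k$. Two problems are *$k$-equivalent* if these laws coincide. The outermost expectation is not counted. Thus $E[\max_tZ_t]$ has depth $0$, and the sum of the first $k+1$ terms of the Chen–Goldberg expansion has depth $k$.

Let $\rho_k(T)$ be the least $\rho$ for which some depth-$k$ quantity $D$ satisfies
$$\mathrm{OPT}\le D\le\rho\times\mathrm{OPT}$$
on every problem with horizon $T$. This is the best constant in a prophet inequality of order $k$. It equals the supremum of the ratio between the values of two $k$-equivalent problems, since one can take $D$ to be the supremum of OPT over the equivalence class.

Whenever $L$ or $\Gamma$ appears below, we assume that $k\ge1$ and $L\ge1$, where
$$L\triangleq\log^{(k)}T,\qquad \Gamma\triangleq L-6\log L-3.$$

### 2.2. Higher-order prophet inequalities

Our main result is the following.

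**THEOREM 1.** *Suppose $\Gamma>1$. There exist $k$-equivalent problems $\mathcal P^+$ and $\mathcal P^-$ with horizon $T$, finitely many sample paths, and payouts in $[0,\frac12]$, whose values satisfy*
$$\mathrm{OPT}^+\ge\Gamma\times\mathrm{OPT}^-,\qquad \mathrm{OPT}^-\ge e^{-T}.$$

For the upper bound we iterate Jamshidian's multiplicative dual, as proposed by Chen and Glasserman (2007). With $\frac00\triangleq1$ and $b^0_u\triangleq1$, define for $j\ge0$
$$X^j_t\triangleq\max_{s\in[t,T]}Z_s\prod_{u=s+1}^Tb^j_u,\qquad U^j_t\triangleq E[X^j_t|\mathcal F_t],\qquad b^{j+1}_u\triangleq\frac{E[X^j_u|\mathcal F_u]}{E[X^j_u|\mathcal F_{u-1}]}.\tag{1}$$
By induction $X^j_t$ is a function of $\Pi^j$, so $D_j\triangleq U^j_0$ has depth $j$. Let
$$\phi(R)\triangleq\frac{R\log R}{R-1},\qquad R_0\triangleq T,\qquad R_{j+1}\triangleq\phi(R_j).$$

**THEOREM 2.** *For every problem with horizon $T\ge2$ and every $j\ge0$, $\mathrm{OPT}\le D_j\le R_j\times\mathrm{OPT}$. Moreover $R_{j+1}\le\sqrt{R_j}$, and $R_j\le\log^{(j)}T+1$ whenever $\log^{(j)}T\ge1$.*

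For large $R$, the map $\phi$ is close to the map $1+\log R$ of AmaniHamedani et al. (2026), and the iterated-logarithm upper bound is essentially theirs. The improvement is near $R=1$, where $\phi$ gives geometric convergence. For $T=10^6$, the factors $R_1,\dots,R_5$ are below $13.9,\ 2.84,\ 1.61,\ 1.26,\ 1.12$.

Theorems 1 and 2, together with the trivial bound $\rho_k(T)\ge1$, give the following.

**COROLLARY 1.** *$L-6\log L-3\le\rho_k(T)\le L+1$. In particular, $\rho_k(T)/L\to1$ as $L\to\infty$, uniformly in $k$.*

The same constant governs exercise policies. A *depth-$k$ rule* decides whether to stop at time $t$ using only $\Pi^k_0,\dots,\Pi^k_t$, the law of $\Pi^k$, and independent randomness.

**COROLLARY 2.** *Some depth-$k$ rule earns at least $\mathrm{OPT}/(L+\log L+4)$ on every problem with horizon $T$. If $\Gamma>1$, there is a problem with horizon $T$ and positive value on which every depth-$k$ rule earns at most $\mathrm{OPT}/\Gamma$.*

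### 2.3. Depth needed for a given relative error

Let $d(T,\epsilon)$ be the least $k\ge0$ with $\rho_k(T)\le1+\epsilon$.

**THEOREM 3.** *For $T\ge2$ and $2^{-T}\le\epsilon\le\frac14$,*
$$\log^*T+\Big\lfloor\log_4\frac1\epsilon\Big\rfloor-6\ \le\ d(T,\epsilon)\ \le\ \log^*T+\Big\lceil\log_2\frac1\epsilon\Big\rceil.$$

For additive error, maximization and minimization are interchangeable. For relative error they are very different.

**THEOREM 4.** *For $0\le k\le T-2$ and any $A>1$, there exist two $k$-equivalent problems with horizon $T$ and payouts in $(0,1]$ whose values $\mathrm{OPT}_{\min}$ differ by a factor of at least $A$. On the other hand, $\mathrm{OPT}_{\min}$ has depth $T-1$.*

Thus no alternative expansion can give the relative-error bound in Theorem 4 of Chen and Goldberg (2018) without some counterpart of its moment ratio.

### 2.4. Algorithmic results

The law of $\Pi^k$ forgets the names of the states, whereas a simulation algorithm sees them. Our last result shows that seeing them does not help.

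We use the simulator $\mathcal B$ of Chen and Goldberg. A call $\mathcal B(t,\gamma)$ returns an independent path of $Y$ conditioned on $Y_{[t]}=\gamma$, or an error if $\gamma$ is not a possible history. Each call has a *level*, which its returned path inherits. If $t\ge1$ and $\gamma$ is a prefix of an earlier returned path, the level is one more than the least level of such a path. All other calls, including unconditioned ones, have level $0$.

An algorithm has *depth $k$ and budget $N$* if, whatever answers it receives, it makes at most $N$ calls, each of level at most $k$. It may be adaptive and randomized, it knows the payout functions, and its computation is unrestricted.

Let $\mathcal C_T$ be the class of problems with horizon $T$, payouts in $[0,1]$, and $\mathrm{OPT}\ge e^{-T}$. The last condition excludes the trivial obstruction of arbitrarily rare payouts. A *$\rho$-approximation* returns a number in $[\mathrm{OPT},\rho\times\mathrm{OPT}]$ with probability at least $\frac23$ on each problem in the class.

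**THEOREM 5.** *(a) If $1\le\rho<\Gamma$, no algorithm with depth $k$ and finite budget is a $\rho$-approximation on $\mathcal C_T$. This holds even on the subclass in which $Y$ is a one-dimensional Markov chain with finitely many states and $Z_t=Y_t$.*

*(b) There is an $(L+2)$-approximation on $\mathcal C_T$ with depth $k$ and a budget depending only on $T$ and $k$.*

In part (a) the budget may be any function of $T$ and $k$. The number of states in the hard chain depends on it.

### 2.5. Outline of rest of paper

Section 3 contains the construction for Theorem 1. Section 4 proves Theorem 2 and Corollary 2. Section 5 proves Theorems 3 and 4, and Section 6 proves Theorem 5. Open questions are in Section 7. Two elementary calculations are deferred to the technical appendix in Section 8.

## 3. Layers of foresight and Proof of Theorem 1

### 3.1. Simple intuition

Consider a stake that repeatedly either doubles or drops to zero, with equal probabilities. It is a martingale, so a gambler gains nothing by waiting. Someone who knows when the drop will come gains a factor proportional to the number of rounds. Such martingales are the classical source of large prophet ratios (Hill and Kertz (1983, 1992)).

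Now play many of these games in succession, and let an independent string of bits decide in which games the player is told the time of the drop. A game with foresight is valuable, and a game without it is almost worthless. The second string therefore acts as a sequence of rewards, although it has no effect on the law of the payouts. We arrange these hidden rewards into double-or-nothing games of their own, let a third string control foresight about those, and continue. Each conditional expectation exposes only one more string.

Two issues must be handled. First, a player might collect from many games by stopping in each only on a rare event. We prevent this by making the peaks of successive games a martingale. Second, games without foresight must remain negligible despite the exponentially large stakes of the strings above them. Each string is therefore exponentially longer than the next, which produces the iterated logarithm.

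### 3.2. A single layer

Fix integers $m,n\ge1$ and a real $\lambda>1$. A *fresh length* is a random integer $K\in[1,m]$ with $P(K\ge i)=\lambda^{-(i-1)}$ for $i\in[1,m]$. Then
$$\mu\triangleq E[\lambda^{K-1}]=1+(m-1)(1-\lambda^{-1}).$$
Define a Markov chain $K_1,\dots,K_n$ as follows. The length $K_1$ is fresh. If $K_c=0$, then $K_{c+1}=0$. If $K_c\ge1$, then $K_{c+1}$ is an independent fresh length with probability $\lambda^{K_c-m}$, and is $0$ otherwise.

The *layer* is a string of $n$ blocks of $m$ bits each. Block $c$ consists of $K_c$ ones followed by zeros. Define the weight of bit $i$ in block $c$, the weighted bit, and the peak of the block by
$$w(c,i)\triangleq\mu^{-c}\lambda^{(m-1)(c-1)+i-1},\qquad M(c,i)\triangleq w(c,i)I(K_c\ge i),\qquad S_c\triangleq\max_iM(c,i).$$
Since $\mu\ge1$, every weight is at most $\lambda^{(m-1)n}$.

**LEMMA 1.** *(i) $S_1,\dots,S_n$ is a martingale with mean $1$ when the layer is revealed one block at a time.*

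*(ii) For each $c$, $M(c,1),\dots,M(c,m)$ is a martingale with mean $1/\mu$ when the layer is revealed one bit at a time.*

*Proof:* Given the earlier blocks and that block $c$ is fresh, its expected peak is $\mu\,w(c,1)$. Thus $E[S_1]=1$. If $K_c\ge1$, then
$$E[S_{c+1}|K_1,\dots,K_c]=\lambda^{K_c-m}\times\mu^{-c}\lambda^{(m-1)c}=w(c,K_c)=S_c.$$
If $K_c=0$, both sides vanish. This proves (i).

Within a block, a zero is followed by a zero. Given all earlier bits, a one is followed by a one with probability $1/\lambda$, while the weight grows by the factor $\lambda$. This gives the martingale property in (ii). The mean is $P(K_c\ge1)w(c,1)=E[S_c]/\mu=1/\mu$. *Q.E.D.*

### 3.3. The two problems

Fix integers $m_0,\dots,m_k\ge1$ and reals $\lambda_0,\dots,\lambda_k>1$, to be chosen later. Let $n_{k+1}\triangleq1$ and $n_j\triangleq m_jn_{j+1}$, and suppose $n_0\le T$. Take **independent** layers $\xi^0,\dots,\xi^k$, where $\xi^j$ has parameter $\lambda_j$ and $n_{j+1}$ blocks of $m_j$ bits. Write $\mu_j$ for its constant $\mu$, and $W_j\triangleq\lambda_j^{(m_j-1)n_{j+1}}$ for the bound on its weights.

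Spread each layer evenly over the periods $[1,n_0]$. At time $t$, the *current bit* of layer $j$ is bit number $\lceil tn_j/n_0\rceil$, and the *current block* is block number $\lceil tn_{j+1}/n_0\rceil$. Thus bit $c$ of layer $j+1$ occupies the same periods as block $c$ of layer $j$. Let $\xi^j(t)$, $w^j(t)$, $M^j(t)$ and $S^j(t)$ denote the current bit, its weight, their product, and the peak of the current block.

Both problems have the payouts
$$Z_t\triangleq\xi^0(t)\prod_{j=0}^kw^j(t)\quad(t\le n_0),\qquad Z_t\triangleq0\quad(t>n_0).\tag{2}$$
The weights are deterministic, so the payouts depend only on layer $0$.

For $t\le n_0$, the state $Y_t$ consists of a prefix of each layer $j\in[0,k]$:

- if $\xi^{j+1}(t)=1$, the prefix runs to the end of the current block;
- if $\xi^{j+1}(t)=0$, the prefix runs to the current bit.

For the top layer, set $\xi^{k+1}\equiv1$ in $\mathcal P^+$ and $\xi^{k+1}\equiv0$ in $\mathcal P^-$. This is the only difference between the problems. For $t>n_0$ let $Y_t=Y_{n_0}$. The prefixes grow with $t$ and always contain the current bits. Hence $\mathcal F_t=\sigma(Y_t)$ and the payouts are adapted.

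**LEMMA 2.** *$\mathcal P^+$ and $\mathcal P^-$ are $k$-equivalent.*

*Proof:* We show by induction that for $j\in[0,k]$ there is a map $\Phi_j$, common to both problems, with $\Pi^j=\Phi_j(\xi^0,\dots,\xi^j)$. The case $j=0$ is (2).

Suppose the claim holds for some $j<k$. Let $(p_0,\dots,p_k)$ be a possible value of $Y_t$. In either problem the length of the top prefix is deterministic, and the length of each other prefix is determined by the prefix above it. Therefore
$$\{Y_t=(p_0,\dots,p_k)\}=\bigcap_{i=0}^k\{\xi^i\text{ begins with }p_i\}.$$
Given this event the layers remain independent, and each has its original law conditioned on its own prefix. So $\Pi^{j+1}_t$, the conditional law of $\Phi_j(\xi^0,\dots,\xi^j)$, is the same function of $(p_0,\dots,p_j)$ in both problems. Because $j+1\le k$, these prefixes are the same function of $(\xi^0,\dots,\xi^{j+1})$ in both problems. At $t=0$ the argument applies with empty prefixes. This completes the induction.

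The layers have the same joint law in both problems, and hence so does $\Pi^k$. *Q.E.D.*

### 3.4. The two values

**LEMMA 3.** *With the payouts (2), $\mathrm{OPT}^+\ge1$.*

*Proof:* Let $c_k=1$. For $j=k,\dots,0$, let $c_{j-1}$ be the position in layer $j$ of the last one in block $c_j$. If that block has no ones, use its first position. Then $c_j$ depends only on the layers above $j$.

The player proceeds as follows. The only block of layer $k$ is known at time $1$, so the player waits until its last one becomes current. At that moment block $c_{k-1}$ of layer $k-1$ begins, and it is revealed in full. The player waits for the last one in that block, and so on, finally stopping at the last one in block $c_0$ of layer $0$. On meeting a block with no ones, the player stops immediately.

This is a stopping time, and its payout is at least $\prod_{j=0}^kS^j_{c_j}$. Integrate out layer $0$, then layer $1$, and so on. By independence and Lemma 1(i), each step contributes a factor of $1$. *Q.E.D.*

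**LEMMA 4.** *With the payouts (2),*
$$\mathrm{OPT}^-\le\sum_{j=0}^k\frac{n_{j+1}}{\mu_j}\prod_{i=j+1}^kW_i.\tag{3}$$

*Proof:* Let $G^j_t\triangleq M^j(t)\prod_{i<j}S^i(t)$. Given $t\le n_0$, take the least $j\ge0$ with $\xi^{j+1}(t)=0$. It exists because $\xi^{k+1}\equiv0$. Then $\xi^1(t)=\dots=\xi^j(t)=1$, so
$$Z_t=\prod_{i\le j}M^i(t)\prod_{i>j}w^i(t)\le G^j_t\prod_{i>j}W_i.$$
Let $J_{j,c}$ be the interval of periods occupied by block $c$ of layer $j$, and let $\xi^{j+1}_c$ be the bit above that block. For any stopping time $\tau$ we obtain
$$Z_\tau\le\sum_{j=0}^k\Big(\prod_{i>j}W_i\Big)\sum_{c=1}^{n_{j+1}}G^j_\tau\,I\big(\tau\in J_{j,c},\ \xi^{j+1}_c=0\big).$$
It suffices to show that each term of the inner sum has expectation at most $1/\mu_j$.

Fix $j$ and $c$, and condition on values of the layers above $j$ for which $\xi^{j+1}_c=0$. This does not change the law of layers $0,\dots,j$. For $t\in J_{j,c}$, let $\mathcal H_t$ be generated by layer $j$ up to its current bit, together with every lower layer up to the end of its current block.

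Under our conditioning, $Y_t$ is $\mathcal H_t$-measurable for $t\in J_{j,c}$. Hence the point $\tau'$ of $J_{j,c}$ nearest to $\tau$ is an $\mathcal H$-stopping time. By Lemma 1, each factor of $G^j_t$ is a martingale on $J_{j,c}$ in the filtration that its own layer contributes to $\mathcal H$. The layers are independent, so $G^j$ is a non-negative $\mathcal H$-martingale on $J_{j,c}$ with mean $1/\mu_j$. Under the conditioning, optional stopping gives
$$E\big[G^j_\tau I(\tau\in J_{j,c})\big]\le E[G^j_{\tau'}]=1/\mu_j.$$
Averaging over the upper layers completes the proof. *Q.E.D.*

### 3.5. Proof of Theorem 1

The term $j=k$ in (3) is $1/\mu_k$. We make $\mu_k$ close to $L$, and make the lower layers long enough that the other terms are negligible. The calculation is in Section 8.

**LEMMA 5.** *If $\Gamma>1$, the parameters can be chosen so that $n_0\le T$, the right-hand side of (3) is at most $1/\Gamma$, and $2n_0\prod_{j=0}^kW_j\le e^T$.*

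*Proof of Theorem 1:* Use the parameters of Lemma 5. Lemmas 2–4 give $k$-equivalence and $\mathrm{OPT}^+\ge\Gamma\times\mathrm{OPT}^-$. The first bit of each layer is a one, and $\mu_j\le m_j$. Therefore
$$\mathrm{OPT}^-\ge Z_1=\prod_{j=0}^k\mu_j^{-1}\ge1/n_0.$$
Now divide all payouts by $2\prod_jW_j$. Equivalence and the ratio of values are preserved, the payouts lie in $[0,\frac12]$, and the smaller value is at least $e^{-T}$. *Q.E.D.*

## 4. Multiplicative duals and Proofs of Theorem 2 and Corollary 2

### 4.1. One iteration

A change of measure makes the payouts bounded, after which a maximal inequality of the kind used by Hill and Kertz (1983) gives the factor $1+\log R$. To obtain $\phi(R)$, we also use the accuracy of the current bound at later times.

**LEMMA 6.** *Let $R>1$, and let $U$ be a supermartingale with $Z_t\le U_t\le RV_t$ for all $t\in[0,T]$. Set $b_u=U_u/E[U_u|\mathcal F_{u-1}]$ and*
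$$U'_t=E\Big[\max_{s\in[t,T]}Z_s\prod_{u=s+1}^Tb_u\,\Big|\,\mathcal F_t\Big].$$
*Then $U'$ is a supermartingale with $Z_t\le U'_t\le\phi(R)V_t$ for all $t\in[0,T]$.*

*Proof:* We have $E[b_u|\mathcal F_{u-1}]=1$, so the term $s=t$ gives $U'_t\ge Z_t$. The maximum is non-increasing in $t$, which gives the supermartingale inequality. Integrability will follow from the upper bound.

Fix $t$ and work conditionally on $\mathcal F_t$. For $s\ge t$, let
$$B_s\triangleq\prod_{u=t+1}^sb_u,\qquad\Lambda_s\triangleq U_t\prod_{u=t+1}^s\frac{E[U_u|\mathcal F_{u-1}]}{U_{u-1}}.$$
Then $U_s=\Lambda_sB_s$. The process $B$ is a non-negative martingale starting at $1$. The process $\Lambda$ is non-increasing, and $\Lambda_{s+1}$ is $\mathcal F_s$-measurable.

Let $Q$ be the probability measure with density $B_T$. Under $Q$, every $B_s$ is positive. On $\{B_T=0\}$, every term $Z_s\prod_{u>s}b_u$ vanishes: either the product is zero, or $B_s=0$ and so $Z_s\le U_s=0$. Therefore
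$$U'_t=E_Q\Big[\max_{s\ge t}Z_s/B_s\Big].\tag{4}$$

Let $N_s\triangleq V_s/B_s$. Since $V\le U\le RV$, we have $\Lambda_s/R\le N_s\le\Lambda_s\le U_t$ under $Q$. For $x\in(V_t,U_t]$, let $\sigma$ be the first $s\ge t$ at which $N_s\ge x$, or $s=T$, or $\Lambda_{s+1}<x$. Then $\Lambda_\sigma\ge x$, and so $N_\sigma\ge x/R$. If $N_\sigma<x$, then $N$ stays below $x$ throughout, because $N_s\le\Lambda_s<x$ for $s>\sigma$.

Write $p(x)\triangleq Q(\max_{s\ge t}N_s\ge x)$. Optional stopping for $V$ gives
$$V_t\ge E[V_\sigma|\mathcal F_t]\ge E_Q[N_\sigma]\ge p(x)\,x+\big(1-p(x)\big)\frac xR.$$
Thus $p(x)\le(RV_t/x-1)/(R-1)$. This also holds for $x\in(U_t,RV_t]$, where $p(x)=0$. Using (4) and $Z\le V$,
$$U'_t\le V_t+\int_{V_t}^{RV_t}\frac{RV_t/x-1}{R-1}\,dx=\phi(R)V_t.\qquad\textit{Q.E.D.}$$

### 4.2. Proof of Theorem 2

The following facts are checked in Section 8.

**LEMMA 7.** *On $(1,\infty)$, $\phi$ is increasing and $1<\phi(R)\le\sqrt R$. For $x\ge e$, $\phi(x+1)\le\log x+1$.*

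*Proof of Theorem 2:* The process $U^0_t=E[\max_{s\ge t}Z_s|\mathcal F_t]$ is a supermartingale dominating $Z$. It is at most $\sum_{s\ge t}E[Z_s|\mathcal F_t]\le TV_t$, since $Z_0=0$. By Lemma 6 and induction, $U^j$ is a supermartingale with $Z\le U^j\le R_jV$. In particular $U^j\ge V$. Taking $t=0$ gives the bounds on $D_j$. The bounds on $R_j$ follow from Lemma 7 by induction. *Q.E.D.*

### 4.3. Proof of Corollary 2

*Proof of Corollary 2:* A depth-$k$ rule has the same expected payout on any two $k$-equivalent problems. On $\mathcal P^+$ it therefore earns at most $\mathrm{OPT}^-\le\mathrm{OPT}^+/\Gamma$.

For the positive statement we use thresholds relative to a martingale, as in AmaniHamedani et al. (2026). Assume $\mathrm{OPT}>0$. Take $B$ and $Q$ from the proof of Lemma 6, with $U=U^{k-1}$ and $t=0$. Let $H\triangleq\max_sZ_s/B_s$. Under $Q$ we have $H\le D_{k-1}$, and (4) gives $E_Q[H]=D_k\ge\mathrm{OPT}$.

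Let $\tau_x$ be the first $s\ge1$ with $B_s>0$ and $Z_s\ge xB_s$, or $T$ if there is none. Optional stopping for $B$ gives $E[Z_{\tau_x}]\ge xQ(H\ge x)$. The right-hand side is upper semicontinuous in $x$, so it attains a maximum $h>0$ on $[0,D_{k-1}]$. The least maximizer is determined by the law of $\Pi^k$, and $Z_s,B_s$ are determined by $\Pi^k_0,\dots,\Pi^k_s$. We thus have a depth-$k$ rule earning at least $h$. Moreover,
$$\mathrm{OPT}\le\int_0^{D_{k-1}}\min(1,h/x)\,dx=h\big(1+\log(D_{k-1}/h)\big).$$
Let $r=\mathrm{OPT}/h$. Theorem 2 gives $D_{k-1}\le(e^L+1)\mathrm{OPT}$, so $r\le L+2+\log r$. Since $\log r\le r/2$, we get $r\le2L+4\le6L$. Substituting back gives $r\le L+\log L+4$. *Q.E.D.*

## 5. Delayed information and Proofs of Theorems 3 and 4

### 5.1. Adding one period and one level

We use a device familiar from the theory of adapted distributions (Hoover and Keisler (1984)), in which a coin is revealed one period earlier or later.

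Take two problems $\mathcal P_1,\mathcal P_2$ with the same horizon and values $v_1,v_2$. Fix $\theta\in(0,1)$ and $c\ge0$. Form a problem with one extra period, whose first payout is $c$. From period $2$ it runs $\mathcal P_2$ with probability $\theta$, and $\mathcal P_1$ otherwise. The choice is revealed in period $1$ in the *early* version, and in period $2$ in the *late* version. Their values are respectively
$$(1-\theta)\max(c,v_1)+\theta\max(c,v_2)\quad\text{and}\quad\max\big(c,(1-\theta)v_1+\theta v_2\big).\tag{5}$$
For minimization, replace each $\max$ by $\min$. By convention, any two problems with the same horizon are $(-1)$-equivalent.

**LEMMA 8.** *Let $k\ge-1$. If $\mathcal P_1$ and $\mathcal P_2$ are $k$-equivalent, then the early and late versions are $(k+1)$-equivalent.*

*Proof:* Let $\Pi^j$ be the prediction process of the selected problem, and $\tilde\Pi^j$ that of the new problem. We claim that for $j\le k+1$ we have $\tilde\Pi^j=\Psi_j(\Pi^j)$, where $\Psi_j$ depends neither on the version nor on the selection. For $j=0$, the map places $c$ in front of the payouts.

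Suppose the claim holds for some $j\le k$. For $t\ge2$, $\tilde\Pi^{j+1}_t$ is the image of $\Pi^{j+1}_{t-1}$ under $\Psi_j$. For $t\le1$, it is the image of the law of $\Pi^j$. That law is the same under $\mathcal P_1$ and $\mathcal P_2$, so knowing the selection does not change it. This proves the claim for $j+1$.

In both versions, $\Pi^{k+1}$ has the same mixture law. Hence $\tilde\Pi^{k+1}$ has the same law too. *Q.E.D.*

### 5.2. Proof of Theorem 3

*Proof of Theorem 3:* Let $\ell=\log^*T$. Since $\log^{(\ell-1)}T\in(1,e]$, Theorem 2 gives $R_{\ell-1}<4$. Each further iteration at least halves $\log R_j$. At $j=\ell+\lceil\log_2\frac1\epsilon\rceil$ we therefore have $\log R_j\le\epsilon\log2\le\log(1+\epsilon)$. This proves the upper bound.

For the lower bound, let $i=\lfloor\log_4\frac1\epsilon\rfloor-1$ and $T'=T-i$. Then $i\ge0$ and $T'\ge T/2\ge\log T$, so $\log^*T'\ge\ell-1$. We first find two $k_0$-equivalent problems with horizon $T'$ and value ratio at least $2$, for some $k_0\ge\ell-6$.

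- If $\ell\ge6$, take $k_0=\ell-5$. Then $\log^{(k_0)}T'>e^{e^e}>10^6$, and Theorem 1 applies.
- If $\ell\le5$, take $k_0=-1$ and the problems with constant payouts $1$ and $2$.

Given a pair with $v_2=(1+r)v_1$ and $r>0$, apply Lemma 8 with $\theta=\frac12$ and $c=\frac12(v_1+v_2)$. By (5), the new values are $\frac12(c+v_2)$ and $c$. Their ratio is $1+r'$, where $r'=r/(4+2r)$. Equivalently,
$$\frac1{r'}+\frac23=4\Big(\frac1r+\frac23\Big).$$
After $i$ applications starting from $r\ge1$, we have $(k_0+i)$-equivalent problems with horizon $T$ and ratio at least $1+\frac354^{-i}>1+\epsilon$. Hence $d(T,\epsilon)\ge k_0+i+1\ge\ell+\lfloor\log_4\frac1\epsilon\rfloor-6$. *Q.E.D.*

### 5.3. Proof of Theorem 4

*Proof of Theorem 4:* Suppose two minimization problems have values $v_1>0$ and $v_2=Rv_1$, with $R>1$. Apply Lemma 8 with $\theta=R^{-1/2}$ and $c=(1-\theta)v_1+\theta v_2$. The late version has value $c\ge\sqrt R\,v_1$. The early version has value at most $v_1+\theta c\le3v_1$. The new ratio is therefore at least $\sqrt R/3$.

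Start with constant payouts $1$ and $R$ over $T-k-1\ge1$ periods, and apply this step $k+1$ times. The resulting problems are $k$-equivalent, have horizon $T$, and have payouts in $[1,R]$. Their ratio tends to infinity with $R$. Dividing the payouts by $R$ proves the first statement.

For the second, backward induction expresses the optimal cost-to-go at time $t$ as a function of $\Pi^{T-t}$. The value $\mathrm{OPT}_{\min}$ is its expectation at $t=1$. *Q.E.D.*

## 6. Simulation analysis and Proof of Theorem 5

### 6.1. What nested sampling reveals

For a path $\omega$ of $Y$, let $\mathcal S^0(\omega)$ be its vector of payouts. Let $\mathcal S^{j+1}(\omega)$ consist of that vector together with the family $\{\mathcal S^j(\omega_{t,r}):t\in[1,T],\,r\ge1\}$. Here $\omega_{t,r}$ is sampled conditionally on the first $t$ states of $\omega$, and the members of the family are conditionally independent given $\omega$. Thus $\mathcal S^k$ records the payouts in an infinite sampling tree of depth $k$.

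**LEMMA 9.** *If $\omega$ is distributed as $Y$, the law of $\mathcal S^k(\omega)$ is determined by the law of $\Pi^k$.*

*Proof:* We claim that the conditional law of $\mathcal S^j(\omega)$ given $\omega$ is a function of $\Pi^j(\omega)$ which does not depend on the problem. This is clear for $j=0$. Given $\omega$, the variables $\Pi^j(\omega_{t,r})$ are independent with laws $\Pi^{j+1}_t(\omega)$. The payouts of $\omega$ are also determined by $\Pi^{j+1}(\omega)$. The claim follows by induction, and averaging over $\omega$ proves the lemma. *Q.E.D.*

### 6.2. The lower bound

It remains to make the states uninformative. We use random labels, a standard device. Wu and Rus (2027) use a related argument for samples that are not nested.

*Proof of Theorem 5(a):* Suppose such an algorithm exists, with budget $N$. Take $\mathcal P^\pm$ from Theorem 1. Choose $\delta\in(0,\frac12)$ with $\rho(\mathrm{OPT}^-+\delta)<\mathrm{OPT}^+$, and an integer $q>6N^2$.

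In each problem, attach to every period $t$ an independent uniform tag $\eta_t\in\{1,\dots,q\}$. Call a possible value of $(Y_{[t]},\eta_{[t]})$ a *node*. Give every node $v$ an independent label $\zeta(v)$, uniform on $(0,\delta)$. For fixed labels, define a new problem whose state and payout at time $t$ both equal
$$\tilde Y_t\triangleq Z_t+\zeta(Y_{[t]},\eta_{[t]}).$$
For almost every labelling, distinct nodes give distinct numbers. Then $\tilde Y$ is a finite Markov chain which generates the same filtration as $(Y,\eta)$. Independent tags do not change an optimal stopping value, so the new value lies in $[\mathrm{OPT}^\pm,\mathrm{OPT}^\pm+\delta]$. The new problem belongs to the stated subclass.

Let $A$ be the event that the output is at least $\mathrm{OPT}^+$. Averaging the algorithm's guarantee over the labels gives $P^+(A)\ge\frac23$ and $P^-(A)\le\frac13$.

Now consider an ideal experiment based on independent copies of $\mathcal S^k$.

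- An unconditioned call receives the next unused root path.
- A call at a length-$t$ prefix of an earlier path receives the next unused child at time $t$ of that path. If several paths qualify, use the earliest one of least level.
- Any other call receives an error.

Each answer keeps the given prefix, and adds new independent uniform labels to its subsequent payouts. The depth restriction ensures that the required child exists. By Lemma 9, the transcript of this experiment has the same law for $\mathcal P^+$ and $\mathcal P^-$.

Couple the real and ideal experiments by drawing each real label when its node is first visited. Consider a valid call at time $t<T$. With probability at least $1-N/q$, its tag in period $t+1$ differs from the period-$(t+1)$ tags of all earlier paths. In that case all its later nodes are unvisited and receive new labels, as in the ideal experiment. A call at time $T$ on an observed path returns that path in both experiments.

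Next consider a call on a non-empty history which has not been observed. A node determines its ancestors, so this history can be valid only if its last entry matches an unvisited node. The labels of such nodes are continuous and independent of the transcript, so this has probability zero.

The experiments therefore agree except with probability $N^2/q$. Hence $P^+(A)-P^-(A)\le2N^2/q<\frac13$, a contradiction. *Q.E.D.*

### 6.3. The upper bound

*Proof of Theorem 5(b):* Add $\delta=e^{-T}/(L+2)$ to the payouts in periods $1,\dots,T$, and apply (1) to the shifted problem. By Theorem 2, its $D_k$ lies in $[\mathrm{OPT}+\delta,(L+1)(\mathrm{OPT}+\delta)]$. It therefore suffices to estimate $D_k=E[X^k_1]$ to within $\delta$.

By the proof of Theorem 2, the numerators and denominators defining $b^{j+1}_u$ all lie in $[\delta,2T]$. On this range, $X^{j+1}_t$ is a bounded Lipschitz function of them, with constants depending only on $T$ and $\delta$.

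Estimate each numerator and denominator by averaging recursive estimates of $X^j_u$ over $n$ conditional paths, and clip the average to $[\delta,2T]$. Let $\Delta_j$ be the largest, over $t\ge1$, of the mean absolute errors in estimating $X^j_t$ along a path distributed as $Y$. A conditional resample of such a path is again distributed as $Y$. Hence
$$\Delta_0=0,\qquad\Delta_{j+1}\le C\big(\Delta_j+n^{-1/2}\big),$$
where $C$ depends only on $T$ and $\delta$.

Finally, average the estimate of $X^k_1$ over $n$ unconditioned paths. The mean absolute error tends to zero as $n\to\infty$, uniformly over $\mathcal C_T$. Markov's inequality gives the required probability for some $n$ depending only on $T$ and $k$. All calls have level at most $k$. *Q.E.D.*

## 7. Conclusion

The horizon-free trade-off of Chen and Goldberg does not extend to relative error for general non-negative payouts. For maximization, the best prophet inequality of order $k$ has constant asymptotic to $\log^{(k)}T$ as that quantity grows. For minimization, there is no finite constant short of full backward induction. Several questions remain.

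**The second-order term.** Corollary 1 leaves a gap of order $\log L$, and its lower bound is informative only when $L$ exceeds $22$. Sharper constants would be needed to assess the factors $R_k$ at horizons of practical size.

**The cost of high accuracy.** Theorem 3 leaves a factor of two between the coefficients of $\log\frac1\epsilon$. We do not know whether either is correct.

**Depth and running time.** A deep sampling tree need not be large. Our results do not exclude a polynomial-time scheme in the oracle model of AmaniHamedani et al. (2026). They do show that no expression of bounded depth in the payouts gives a constant factor for all horizons and filtrations.

## 8. Technical Appendix

### 8.1. Proof of Lemma 5

*Proof of Lemma 5:* Let $a\triangleq\Gamma+1=L-6\log L-2$. Then $2<a\le L-2$, so $L>4$. Choose
$$\lambda_k=e^{1/L},\qquad m_k=\lfloor La\rfloor+1,\qquad\lambda_j=2\quad(j<k),$$
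$$m_{k-1}=\lceil4L^2n_ke^a\rceil,\qquad m_j=2n_{j+1}^2\,2^{n_{j+1}}\quad(j\le k-2).$$
We will use the inequality
$$2n^32^n\le e^n\qquad(n\ge40).\tag{6}$$
It holds because $n(1-\log2)-3\log n-\log2$ is positive at $n=40$ and increasing thereafter.

*The top layer.* We have $n_k=m_k\le L^2$ and $W_k\le e^a$. Using $1-e^{-x}\ge x-x^2/2$,
$$\mu_k\ge1+\Big(a-\frac1L\Big)\Big(1-\frac1{2L}\Big)\ge1+a-\frac1L-\frac a{2L}\ge a.$$

*The horizon.* We have
$$40\le n_{k-1}\le5L^6e^a=5e^{L-2}\le e^L=\log^{(k-1)}T.$$
For $j\le k-2$, (6) gives $n_j=2n_{j+1}^32^{n_{j+1}}\le e^{n_{j+1}}$. By downward induction, $n_j\le\log^{(j)}T$ for all $j\le k-1$. In particular $n_0\le T$.

*The sum (3).* For $j<k$, let
$$\beta_j\triangleq\frac{n_{j+1}}{m_j}\prod_{i>j}W_i.$$
Then $\beta_{k-1}\le1/(4L^2)$. For $j\le k-2$ we have $W_{j+1}\le2^{n_{j+1}}$, and so
$$\beta_j\le\frac1{2n_{j+1}}\prod_{i>j+1}W_i\le\frac12\beta_{j+1}.$$
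Since $\mu_j=(m_j+1)/2$ for $j<k$, the right-hand side of (3) is at most
$$\frac1a+2\sum_{j<k}\beta_j\le\frac1a+\frac1{L^2}\le\frac1a+\frac1{a(a-1)}=\frac1\Gamma.$$

*The normalization.* Since $\beta_0\le1$, we have $\prod_{i\ge1}W_i\le m_0\le n_0$. Also $W_0\le2^{n_0}$. By (6),
$$2n_0\prod_{j=0}^kW_j\le2n_0^22^{n_0}\le e^{n_0}\le e^T.\qquad\textit{Q.E.D.}$$

### 8.2. Proof of Lemma 7

*Proof of Lemma 7:* We have $\phi'(R)=(R-1-\log R)/(R-1)^2>0$, and $\phi(R)\to1$ as $R\downarrow1$. With $u=\frac12\log R$, the inequality $\phi(R)\le\sqrt R$ is equivalent to $u\le\sinh u$. Finally, for $x\ge e$,
$$\phi(x+1)=\Big(1+\frac1x\Big)\log(1+x)\le\log x+\frac{1+\log(1+x)}x\le\log x+1.\qquad\textit{Q.E.D.}$$
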